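# Sharp Generalization Error with Sobolev Loss for Deeper and Wider Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network with $W$ parameters, trained with an $H^k$ loss on $M$ exact random samples of a function in $W^{n,\infty}([0,1]^d)$, and let $s=n-k$. For deep networks, Yang and He bounded the generalization error by $(W/\log^2W)^{-4s/d}+W^2\log M/M$, which gives the rate $M^{-2s/(2s+d)}$ up to logarithms. We first determine the exact worst-case order for their estimator. At fixed width it is $W^{-4s/d}+\min\{1,(W^2+W\log M)/M\}$, with no bound on the weights. We then improve the rate by a power of $M$. Minimizing the same loss over a data-independent subclass gives the error $W^{-4s/d}+M^{-2s/d}$, and both terms are optimal. The sample error no longer grows with the network, and the minimax rate $M^{-2s/d}$ is reached with $O(\sqrt M)$ parameters. A label-free quadratic penalty achieves the same rate on the original class.

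## 1 Introduction

In Sobolev training, a neural network is fitted to derivatives of the target as well as to its values (Czarnecki et al., 2017). A fully connected network of width $N$ and depth $L$ has about $W=N^2L$ parameters, which can be spent in two ways:

- on wider networks (WeNNs), where $N$ grows and $L$ stays small;
- on deeper networks (DeNNs), where $L$ grows and $N$ stays small.

DeNNs have twice the approximation exponent of WeNNs (Yarotsky, 2018; Lu et al., 2021; Siegel, 2023; Yang, Yang and Xiang, 2023). Yang and He (2024) asked how many samples this advantage costs. Their main theorem concerns targets in the unit ball of $W^{n,\infty}$, exact labels at $M$ uniform random points, and $k=0,1,2$. With $s=n-k$, it states that an empirical minimizer over DeNNs satisfies

$$
\mathbb E\,\mathcal R_{D,k}\le C\Big[\Big(\frac{W}{\log^2W}\Big)^{-4s/d}+\frac{W^2\log M}{M}\Big].\tag{1}
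$$

They deduce the rate $M^{-2s/(2s+d)}$ up to logarithms, recommend WeNNs when samples are scarce, and leave the overparameterized case open.

For $k=0$ and bounded weights, the logarithms in this rate have since been removed. Ou and Bölcskei (2024) found sharp covering numbers, and Nagler (2026) proved the matching approximation theorem. The covering argument places a grid on the weights. It applies neither to unbounded weights nor to derivatives of ReLU networks, which are discontinuous in the weights.

Moreover, $M^{-2s/(2s+d)}$ is the benchmark for noisy labels. With exact labels and $k=0$, local polynomial methods attain $M^{-2s/d}$ from random points (Krieg, Novak and Sonnleitner, 2022; Krieg and Sonnleitner, 2024). Binev et al. (2024) and Bonito et al. (2024) obtain optimal recovery by tying a sufficiently fine approximation class to the smoothness class, and we build on that idea. The closest result we know for networks and exact random data is due to Hernandez and Zuazua (2026). For $k=0$ and smoothness $s\le1$, their explicit network has error $(\log M/M)^{2s/d}$ and depth of order $M/\log M$.

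Table 1 summarizes our results.

| Estimator | DeNNs ($N$ fixed) | WeNNs ($L$ fixed) |
|---|---|---|
| Arbitrary minimizer | $W^{-4s/d}+\min\{1,\frac{W^2+W\log M}{M}\}$ | $(W\log W)^{-2s/d}+\min\{1,\frac{W\log M}{M}\}$ |
| Constrained or penalized minimizer | $W^{-4s/d}+M^{-2s/d}$ | $(W\log W)^{-2s/d}+M^{-2s/d}$ |

*Table 1. Worst-case generalization error. Every entry is both an upper and a lower bound, up to constants.*

Our contributions are the following.

- We reduce both terms of (1) for the same estimator, for every $k$. We prove matching lower bounds when the width is bounded or the depth is polynomial in the width. The main tool is a covering estimate for unbounded weights in which $\log M$ multiplies the parameter count instead of the pseudo-dimension.
- We replace the sample error $W^2\log M/M$ by the optimal $M^{-2s/d}$, however large the network is. This requires a constraint or a penalty, since our lower bound rules it out for arbitrary minimizers.
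- We show that the constrained estimator pays for network size only in proportion to the noise variance. With exact labels, it attains the optimal $H^k$ rate from function values alone.

### 1.1 Organization of the paper

Section 2 fixes notation. Section 3 states the main results, and Section 4 treats the penalized estimator. The proofs are in Appendices A–E.

## 2 Preliminaries

### 2.1 Neural networks

**1.** Let $\Omega=[0,1)^d$, $\sigma(t)=\sigma_1(t)=\max\{t,0\}$ and $\sigma_2=\sigma^2$.

**2.** The class $\mathcal{NN}_k(N,L)$ consists of the functions on $\Omega$ computed by fully connected networks of width at most $N$ with at most $L$ hidden layers. The weights are arbitrary real numbers. For $k\le1$ every activation is $\sigma_1$. For $k\ge2$, neurons in the last $6\log_2L$ hidden layers may also use $\sigma_2$. These are the deep super ReLU networks used by Yang and He.

**3.** We write

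$$
W=N^2L,\qquad V=N^2L^2\log N,\qquad \bar V=N^2L^2\min\{N,\log(NL)\}.
$$

For fixed $A$, we have $\bar V\asymp V$ whenever $N\le A$ or $L\le N^A$. Since $NL\le N^L$ for $N\ge2$,

$$
V\le\bar V\le N^{3L},\qquad W\log(NL)\le V,\qquad W\log\bar V\le3V.\tag{2}
$$

**4.** A trained network may have a kink at a sample point, so its derivatives need a pointwise convention. Put $\gamma(t)=(t,t^{\pi},\dots,t^{\pi^{d-1}})$. Distinct monomials become distinct powers of $t$ along $\gamma$. Hence a nonzero polynomial has constant nonzero sign at $x+\gamma(t)$ for small $t>0$.

By induction over the layers, the set of active neurons is constant near a short arc $x+\gamma((0,t_0))$, and the network is a single polynomial there. We set

$$
D^\alpha\phi(x)=\lim_{t\downarrow0}D^\alpha\phi(x+\gamma(t)).\tag{3}
$$

For $\phi\in W^{k,\infty}$ and $|\alpha|\le k$, this agrees almost everywhere with the weak derivative. It is bounded everywhere by $\|\phi\|_{W^{k,\infty}}$.

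### 2.2 Sobolev spaces and covering numbers

Fix integers $n>k\ge0$ and put $s=n-k$. Let $\mathcal B^n$ be the unit ball of $W^{n,\infty}(\Omega)$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. The space of polynomials of degree less than $r$ is $\Pi_r$.

With $\Delta_zg=g(\cdot+z)-g$, the modulus of smoothness is

$$
\omega_r(g,t)_p=\sup_{|z|_\infty\le t}\|\Delta_z^rg\|_{L^p(\{x:\ x,\,x+rz\in\Omega\})}.
$$

We use its standard properties

$$
\begin{gathered}
\omega_r(g,t)_p\le2^r\|g\|_{L^p},\qquad \omega_r(g,\lambda t)_p\le(1+\lambda)^r\omega_r(g,t)_p,\\
\omega_r(g,t)_p\le Ct^j\|g\|_{W^{j,p}}\quad(j\le r).
\end{gathered}\tag{4}
$$

We also use Whitney's estimates (Brudnyi, 1970; Johnen and Scherer, 1977). If $Q$ ranges over the dyadic cubes of side $\ell$ in $\Omega$, then

$$
\max_Q\inf_{p\in\Pi_r}\|g-p\|_{L^\infty(Q)}\le C\omega_r(g,\ell)_\infty,\qquad
\sum_Q\inf_{p\in\Pi_r}\|g-p\|_{L^2(Q)}^2\le C\omega_r(g,\ell)_2^2.\tag{5}
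$$

The uniform covering number $\mathcal N(\varepsilon,\mathcal H,m)$ is the maximum, over $x_1,\dots,x_m\in\Omega$, of the $\varepsilon$-covering number of $\{(g(x_i))_{i\le m}:g\in\mathcal H\}$ in $\ell^\infty$.

## 3 Generalization Error in $H^k$ Loss Functions

### 3.1 Notation for Sobolev training

Let $x_1,\dots,x_M$ be independent and uniform on $\Omega$, with $M\ge2$. Write $\|g\|_M^2=M^{-1}\sum_ig(x_i)^2$.

Let $\mathcal T_k$ be a finite set of homogeneous constant-coefficient differential operators of order at most $k$. We assume that one of them, $T_*$, has order $k$ and contains $\partial_1^k$ with coefficient one. The population and empirical losses are

$$
\mathcal R_{D,k}(\phi)=\sum_{T\in\mathcal T_k}\|T(\phi-f)\|^2,\qquad
\mathcal R_{S,k}(\phi)=\sum_{T\in\mathcal T_k}\|T(\phi-f)\|_M^2.
$$

The three losses in (1) correspond to $\{I\}$, $\{I,\partial_1,\dots,\partial_d\}$ and $\{I,\Delta\}$. The full $H^k$ loss is included for every $k$.

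With $\rho=V^{-1/d}$, define

$$
\begin{aligned}
\mathcal F_{B,k}&=\{\phi\in\mathcal{NN}_k(N,L):\|\phi\|_{W^{k,\infty}}\le B\},\\
\mathcal G_{B,k}&=\{\phi\in\mathcal F_{B,k}:\omega_{n-|\alpha|}(D^\alpha\phi,\rho)_\infty\le B\rho^{\,n-|\alpha|}\ \text{ for all }|\alpha|\le k\}.
\end{aligned}
$$

The first class is that of Yang and He, with general $N$ and $L$. The second also bounds difference quotients of total order $n$ at the resolution of the network. It depends on neither the data nor $M$.

An *$\eta$-minimizer* is a measurable estimator whose objective is within $\eta\ge0$ of the infimum. Unless stated otherwise, $N\ge N_0$, $L\ge L_0$ and $B\ge B_0$, with thresholds depending only on $d$ and $n$. Constants $c,C>0$ depend only on $d,n,B,\mathcal T_k$.

### 3.2 Main results

We begin with the estimator in (1).

**Theorem 3.1.**

(i) For every $f\in\mathcal B^n$, every $\eta$-minimizer $\hat\phi$ of $\mathcal R_{S,k}$ over $\mathcal F_{B,k}$ satisfies

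$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le C\Big[V^{-2s/d}+\min\Big\{1,\frac{\bar V+W\log M}{M}\Big\}\Big]+2\eta.
$$

(ii) There is $f\in\mathcal B^n$ such that $\mathcal R_{D,k}(\phi)\ge c\bar V^{-2s/d}$ for all $\phi\in\mathcal F_{B,k}$.

(iii) For $f=0$, there is an exact minimizer $\hat\phi$ of $\mathcal R_{S,k}$ over $\mathcal F_{B,k}$ with

$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\ge c\min\Big\{1,\frac{V+W\log M}{M}\Big\}.
$$

Thus the worst case over targets and minimizers is determined up to constants whenever $\bar V\asymp V$. The upper bound rests on the following estimate.

**Proposition 3.2.** For $T\in\mathcal T_k$, $m\ge1$ and $0<\varepsilon\le1$,

$$
\log\mathcal N(\varepsilon,T\mathcal F_{B,k},m)\le C\big[\bar V+W\log(m/\varepsilon)\big].
$$

**Remark 3.3.** The bound (1) is stated for $N\asymp\log W$. For that architecture, Theorem 3.1(i) gives

$$
C\Big[\Big(\frac W{\log W}\Big)^{-4s/d}+\frac{W^2/\log W+W\log M}{M}\Big],
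$$

which improves both terms. Here $\bar V/V\asymp\log W/\log\log W$, so our upper and lower bounds differ by logarithmic factors. The same gap is open for approximation alone (Nagler, 2026).

By parts (ii) and (iii), no bound valid for all minimizers can improve on (1) by a power. Passing to $\mathcal G_{B,k}$ makes this possible. We also allow noisy labels

$$
y_{i,T}=Tf(x_i)+\varepsilon_{i,T},
$$

where the $\varepsilon_{i,T}$ are independent centered Gaussians of variance $\tau^2\ge0$, independent of the inputs. The setting of (1) is $\tau=0$.

**Theorem 3.4.**

(i) For every $f\in\mathcal B^n$, every $\eta$-minimizer $\hat\phi$ of $M^{-1}\sum_{i,T}|T\phi(x_i)-y_{i,T}|^2$ over $\mathcal G_{B,k}$ satisfies

$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le C\Big[V^{-2s/d}+M^{-2s/d}+\tau^2\,\frac{\bar V+W\log M}{M}+\eta\Big].
$$

(ii) Every estimator $\hat f$ with values in $H^k(\Omega)$ satisfies $\sup_{f\in\mathcal B^n}\mathbb E\,\mathcal R_{D,k}(\hat f)\ge cM^{-2s/d}$. If it takes values in $\mathcal F_{B,k}$, the lower bound is $c(\bar V^{-2s/d}+M^{-2s/d})$.

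**Corollary 3.5.** Let $\eta\le M^{-2s/d}$ in Theorem 3.4(i).

- If $\tau=0$, every architecture with $V\ge M$ attains the minimax rate $M^{-2s/d}$. The smallest parameter count that permits this rate has order $\sqrt M$.
- If $0<\tau\le1$, a suitable fixed-width architecture attains $M^{-2s/d}+(\tau^2/M)^{2s/(2s+d)}$.

*Proof.* The first rate is immediate. At fixed width $V\asymp W^2$, while $\bar V\le W^2$ always, so both claims about the size follow from Theorem 3.4.

For $\tau>0$, take $N=N_0$ and $V\asymp\min\{M,(M/\tau^2)^{d/(2s+d)}\}$. Then $\log M\le C\log V$, so $W\log M\le CV$ by (2). Substitute into Theorem 3.4(i). ∎

For function values on a grid, rates that interpolate between exact and noisy data in this way were obtained by DeVore et al. (2025).

With exact data, derivative labels are not needed for the optimal order.

**Proposition 3.6.** Let $f\in\mathcal B^n$ and $t=\max\{\rho,M^{-1/d}\}$. Every $t^{2n}$-minimizer $\hat\phi$ of $\|\phi-f\|_M^2$ over $\mathcal G_{B,k}$ satisfies

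$$
\mathbb E\|\hat\phi-f\|_{H^j}^2\le Ct^{2(n-j)}\qquad(0\le j\le k).
$$

We can now compare the two architectures using exact orders. Fixed width gives $V\asymp W^2$, and fixed depth gives $V\asymp W\log W$. For arbitrary minimizers and $W\to\infty$, DeNNs have error of smaller order precisely when

$$
M\gg W^{2+2s/d}(\log W)^{2s/d}.
$$

This confirms and refines the threshold that Yang and He inferred from upper bounds. Over $\mathcal G_{B,k}$ with exact labels there is no threshold: the order for DeNNs is never worse.

### 3.3 Proof sketch

- An activation pattern on $m$ inputs can be reconstructed from its restriction to $O(W)$ well-chosen inputs and $O(W\log(mNL))$ further bits. The costly layer-by-layer count is therefore needed on only $O(W)$ inputs. This gives Proposition 3.2.
- A network can place bumps in slabs that contain no sample. It can select about $V$ slabs of width $1/M$, or about $W$ slabs of width $\log M/M$. This gives the two terms of Theorem 3.1(iii).
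- A function that is locally close to polynomials cannot hide such bumps. We compare its empirical and population norms on a partition adapted to the sample. This gives Theorem 3.4.

## 4 Generalization Error Independent of the Parameter Count

The class $\mathcal G_{B,k}$ uses the smoothness $n$. The following penalty needs only an upper bound $r$ for $s$, and it applies to targets in $H^n$.

Call a half-open dyadic cube $Q\subset\Omega$ *well sampled* if

$$
\frac1M\sum_{x_i\in Q}p(x_i)^2\ge\frac14\int_Qp^2\,dx\qquad\text{for all }p\in\Pi_r.
$$

Starting from $\Omega$, split a cube whenever its volume exceeds $1/M$ and all $2^d$ of its children are well sampled. Let $\mathcal P$ be the final partition. With $\nu=dx+M^{-1}\sum_i\delta_{x_i}$, define

$$
\mathcal J_r(g)=\sum_{Q\in\mathcal P}\min_{p\in\Pi_r}\int_Q|g-p|^2\,d\nu.
$$

This is the square of a seminorm, and it uses no labels.

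**Theorem 4.1.** Let $1\le s\le r$ and $\|f\|_{H^n}\le1$, and let $N,L\ge1$ be arbitrary. Every $\eta$-minimizer $\hat\phi$ of

$$
\mathcal R_{S,k}(\phi)+\sum_{T\in\mathcal T_k}\mathcal J_r(T\phi)
$$

over $\mathcal F_{B,k}$ satisfies

$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le C\Big[\inf_{\phi\in\mathcal F_{B,k}}\mathcal R_{D,k}(\phi)+M^{-2s/d}+\eta\Big].
$$

Here $C$ may also depend on $r$, but not on $N$, $L$ or $M$.

For $f\in\mathcal B^n$, $N\ge N_0$ and $L\ge L_0$, Lemma A.1 bounds the infimum by $CV^{-2s/d}$. This gives the second row of Table 1 on the original hypothesis class.

## 5 Conclusions and Future Work

The trade-off between depth and sample size in (1) is real for arbitrary empirical minimizers, and we have found its exact order. For exact labels it disappears once finite differences are controlled. Deep networks then attain the minimax rate with the smallest possible order of parameters.

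The logarithmic gap between $V$ and $\bar V$ remains when $\log L\gg\log N\gg1$. Like (1), our results concern minimizers, and they do not show that a gradient method finds one.

## Appendix A. Approximation Results

Call a function *admissible* if a ReLU network of width $O(N)$ and depth $O(L)$ computes it on the set where it is used. It suffices to construct admissible functions, followed for $k\ge2$ by a bounded number of layers that may use $\sigma_2$. Indeed, replacing $N,L$ by fixed fractions changes $V$ and $W$ only by constant factors when $N_0,L_0$ are large.

We use four known constructions.

**(N1)** For $f\in\mathcal B^n$ there is an admissible $\psi$ with $\|\psi-f\|_{L^\infty}\le CV^{-n/d}$ (Nagler, 2026, Theorem 3.1).

**(N2)** A continuous piecewise linear function on a bounded interval with at most $6N^2L$ breakpoints is computed with width $6N+2$ and depth $2L$ (Daubechies et al., 2022; Yunfei Yang, 2025, Lemma 4.2).

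**(N3)** On $[0,1]$, the sawtooth $\zeta_j(t)=\operatorname{dist}(N^jt,2\mathbb Z)$ is the $j$-fold composition of $\zeta_1$, which has $N$ pieces. By (2), $\operatorname{dist}(t,\mathbb Z)$ is therefore admissible on intervals of length $O(V)$.

**(N4)** For fixed $R\ge1$ there is an admissible $\mu$ such that $\mu(a,0)=\mu(0,b)=0$ for all real $a,b$, and

$$
\|\mu(a,b)-ab\|_{W^{1,\infty}([-R,R]^2)}\le C\rho^n.
$$

This is the construction of Yarotsky (2017) and Lu et al. (2021). Let $g$ interpolate $t(1-t)$ linearly at the points $j/N$. Then

$$
F(t)=t-\sum_{0\le j<3nL}N^{-2j}g(\zeta_j(t))
$$

interpolates $t^2$ on $[0,1]$ with mesh $N^{-3nL}\le\rho^n$. Take $\mu(a,b)=R^2[F(|a+b|/(2R))-F(|a-b|/(2R))]$.

A spline argument transfers (N1) to Sobolev norms.

**Lemma A.1.** For every $f\in\mathcal B^n$ there is $\phi_f\in\mathcal G_{B,k}$ with $\|\phi_f-f\|_{W^{j,\infty}}\le C\rho^{n-j}$ for $0\le j\le k$.

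*Proof.* Extend $f$ to $W^{n,\infty}(\mathbb R^d)$ with norm at most $C$. Let $\beta$ be the centered cardinal B-spline of degree $n$, and put $q=2(n+1)$. Then $\beta$ is even and vanishes outside $(-q/4,q/4)$. Define

$$
Sg(x)=\sum_{l\in\mathbb Z^d}g(\rho l)\prod_{i=1}^d\beta(x_i/\rho-l_i).
$$

There is a fixed finite combination $g=\sum_l\lambda_lf(\cdot+\rho l)$ for which $f\mapsto Sg$ reproduces $\Pi_n$ (de Boor et al., 1993, Chapter III). This map is local, so Taylor's theorem gives $\|Sg-f\|_{W^{j,\infty}}\le C\rho^{n-j}$.

By (N1), choose an admissible $\psi$ with $|\psi-g|\le C\rho^n$ on $[-q,q]^d$. Then

$$
\|S\psi-f\|_{W^{j,\infty}(\Omega)}\le C\rho^{n-j}.
$$

It remains to implement $S\psi$. For $a\in\{0,\dots,q-1\}$, put

$$
u_a(t)=\operatorname{dist}(t-a,q\mathbb Z),\qquad v_a(t)=t+q/4-u_a(t+q/4).
$$

If $l\in a+q\mathbb Z$ and $|t-l|\le q/4$, then $v_a(t)=l$. Hence

$$
S\psi(x)=\sum_{a\in\{0,\dots,q-1\}^d}\psi\big((\rho v_{a_i}(x_i/\rho))_{i\le d}\big)\prod_{i=1}^d\beta\big(u_{a_i}(x_i/\rho)\big).
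$$

The spline $\beta(u)$ is a linear combination of powers $\sigma(t_l-u)^n$ with $t_l\le q/4$. By (N3), $S\psi$ is thus a fixed linear combination of products of $nd+1$ admissible factors.

For $k\ge2$, compute these products exactly, using $t^2=\sigma_2(t)+\sigma_2(-t)$ and polarization.

For $k\le1$, replace each multiplication by $\mu$, with $R$ a large constant. Fix $a$, and consider the boxes $|x/\rho-l|_\infty\le q/4$ with $l\in a+q\mathbb Z^d$. Outside them some factor is zero, so the exact and approximate products both vanish. On each box that meets $\Omega$, the $\psi$ factor is a bounded constant, and the other factors are bounded and $\rho^{-1}$-Lipschitz. By (N4) and induction on the number of factors, the error is at most $C\rho^n$ and has Lipschitz constant at most $C\rho^{n-1}$.

This defines $\phi_f$, with constants independent of $B$. By (4),

$$
\omega_{n-|\alpha|}(D^\alpha\phi_f,\rho)_\infty\le\omega_{n-|\alpha|}(D^\alpha f,\rho)_\infty+2^n\|D^\alpha(\phi_f-f)\|_{L^\infty}\le C\rho^{n-|\alpha|}.
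$$

So $\phi_f\in\mathcal G_{B,k}$ once $B_0$ is large enough. ∎

## Appendix B. Lemmas on Covering Numbers

We use two facts about real polynomials of degree at most $\kappa$ in $w$ variables.

**(P1)** For $q\ge w$, the vector $(\mathbf 1[p_j>0])_{j\le q}$ takes at most $2(2eq\kappa/w)^w$ values (Anthony and Bartlett, 1999, Theorem 8.3). In particular, $2(2eq\kappa)^w$ is a bound for every $q\ge1$.

**(P2)** The common zero set of any number of such polynomials has at most $(2\kappa)^w$ connected components (Milnor, 1964).

By adding zero neurons and initial identity layers, we may assume that the width is exactly $N$ and the depth exactly $L$. There are then $U=NL$ neurons and $w\le3W$ parameters. Fix one of the at most $2^U$ assignments of activations.

The *pattern* $a(z,\theta)\in\{0,1\}^U$ records which preactivations are positive at the input $z$ under the parameters $\theta$. Given $a\in\{0,1\}^U$, replace the activation $\sigma_j(t)$ of each neuron $u$ by $a_ut^j$. The preactivations and the output become polynomials $p_{a,u}(z,\theta)$ and $p_a(z,\theta)$. Their degree in $\theta$ is at most $\kappa=(L+1)L^6$.

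These polynomials give the true values whenever $a=a(z,\theta)$. Moreover, $p_{a,u}$ depends only on the entries of $a$ in layers before $u$.

Let $\Lambda(m)$ be the maximum, over $z_1,\dots,z_m$, of the number of tuples $(a(z_i,\theta))_{i\le m}$ as $\theta$ varies.

**Lemma B.1.** $\log\Lambda(w)\le C\bar V$.

*Proof.* The trivial bound $\Lambda(w)\le2^{wU}$ gives $\log\Lambda(w)\le CN^3L^2$. Alternatively, count as in Bartlett et al. (2019). Given the patterns in earlier layers, the next layer is determined by the signs of $wN$ fixed polynomials. By (P1), $\Lambda(w)\le[2(2eN\kappa)^w]^L$, so $\log\Lambda(w)\le CN^2L^2\log(NL)$. ∎

The next lemma reduces an arbitrary number of inputs to $w$ of them. It uses the classical device of finding a component of an algebraic set inside each cell (Warren, 1968; Basu et al., 2006).

**Lemma B.2.** For all $m\ge1$, $\ \Lambda(m)\le\Lambda(w)\,(2eU\kappa m)^w$.

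*Proof.* Fix $z_1,\dots,z_m$. For each realized tuple $\mathbf a=(a^1,\dots,a^m)$, choose parameters $\theta_{\mathbf a}$ that realize it. Let $\mathcal Q$ be the finite set of all polynomials $p_{a,u}(z_i,\cdot)$. Choose $t_0>0$ smaller than every positive value $p(\theta_{\mathbf a})$ with $p\in\mathcal Q$.

For each $p\in\mathcal Q$, choose $0<t_p^-<t_p^+<t_0$ so that no $w+1$ distinct equations $p=t_p^\pm$ have a common solution. Almost every choice works, because a polynomial map $\mathbb R^w\to\mathbb R^{w+1}$ has an image of measure zero.

Define a closed set $K_{\mathbf a}\subset\mathbb R^w$ by the following constraints, one for each $(i,u)$, where $p=p_{a^i,u}(z_i,\cdot)$:

$$
p\ge t_p^+\ \text{ if }a^i_u=1,\qquad p\le t_p^-\ \text{ if }a^i_u=0.
$$

It contains $\theta_{\mathbf a}$.

These sets are pairwise disjoint. Indeed, suppose $a^i\ne b^i$, and take a neuron $u$ at which they differ in the earliest possible layer. Then $p_{a^i,u}=p_{b^i,u}$, and the two constraints on this polynomial are incompatible.

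Choose $\theta^*\in K_{\mathbf a}$ at which the set $I$ of distinct constraints holding with equality is maximal. Then $|I|\le w$. Let $Z$ be the connected component through $\theta^*$ of the solution set of these equalities, with $Z=\mathbb R^w$ if $I$ is empty.

The set $Z\cap K_{\mathbf a}$ is closed in $Z$. It is also open in $Z$, because at each of its points all constraints outside $I$ are strict, by maximality. Hence $Z\subset K_{\mathbf a}$, and by disjointness $Z$ determines $\mathbf a$.

To specify $Z$, it suffices to give:

1. a list of $w$ input indices, with repetitions allowed, that accounts for every constraint in $I$ (at most $m^w$ choices);
2. the restriction of $\mathbf a$ to this list (at most $\Lambda(w)$ choices);
3. at most $w$ of the $wU$ pairs of a list entry and a neuron (at most $(eU)^w$ choices);
4. a component of the resulting algebraic set (at most $(2\kappa)^w$ choices, by (P2)).

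Multiplying these counts proves the lemma. ∎

**Proof of Proposition 3.2.** Fix $x_1,\dots,x_m$. Take finitely many networks in $\mathcal F_{B,k}$, with a common assignment of activations, whose vectors $(T\phi(x_i))_i$ are pairwise more than $\varepsilon$ apart in $\ell^\infty$.

By (3), for small $t$ they remain so at the points $z_i=x_i+\gamma(t)$, and each network has a constant pattern near each $z_i$. Consequently,

$$
T\phi(z_i)=(Tp_{a^i})(z_i,\theta),\qquad a^i=a(z_i,\theta),
$$

where $T$ acts on the input variable. These values are bounded by a constant $B'$.

Two of the networks with the same tuple $\mathbf a$ must therefore differ in the sign of some polynomial

$$
(Tp_{a^i})(z_i,\theta)-l\varepsilon,\qquad i\le m,\quad l\in\mathbb Z,\quad |l|\le B'/\varepsilon+1.
$$

By (P1), there are at most $2\Lambda(m)(C\kappa m/\varepsilon)^w$ networks in the family. A maximal separated family is a cover, so

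$$
\mathcal N(\varepsilon,T\mathcal F_{B,k},m)\le2^{U+1}\Lambda(m)(C\kappa m/\varepsilon)^w.
$$

Lemmas B.1 and B.2, together with (2), finish the proof. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 Proof of part (i)

Suppose that $g_0$ and all members of $\mathcal H$ are bounded by $B'\ge1$. Theorem 11.4 of Györfi et al. (2002), also used by Yang and He, gives

$$
\mathbb P\big\{\exists g\in\mathcal H:\|g-g_0\|^2-2\|g-g_0\|_M^2\ge t\big\}
\le14\,\mathcal N\Big(\frac t{80B'},\mathcal H,M\Big)\exp\Big(-\frac{tM}{5136B'^4}\Big).
$$

Apply this with $\mathcal H=T\mathcal F_{B,k}$ and $g_0=Tf$. For $t\ge1/M$, Proposition 3.2 bounds the right side by $\exp(C(\bar V+W\log M)-ctM)$. Integrating the tail and summing over $T$ gives

$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le2\,\mathbb E\,\mathcal R_{S,k}(\hat\phi)+C\,\frac{\bar V+W\log M}{M}.
$$

By Lemma A.1,

$$
\mathbb E\,\mathcal R_{S,k}(\hat\phi)\le\mathcal R_{D,k}(\phi_f)+\eta\le CV^{-2s/d}+\eta.
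$$

Finally, $\mathcal R_{D,k}\le C$ on $\mathcal F_{B,k}$, which gives the minimum with $1$. ∎

### C.2 Proof of part (ii)

This is the usual capacity argument; for $k=0$ the result is due to Siegel (2023).

Choose $\chi\in C_c^\infty((0,1)^d)$ equal to $x_1^k/k!$ on a cube $Q_0$, so that $T_*\chi=1$ there. For $m\in\mathbb N$, put $h=1/m$ and $J=m^d$. For $\xi\in\{\pm1\}^J$, define

$$
f_\xi(x)=c_0h^n\sum_{j\in\{0,\dots,m-1\}^d}\xi_j\,\chi(x/h-j).\tag{6}
$$

For a small constant $c_0\le1$, every $f_\xi$ lies in $\mathcal B^n$. On $h(j+Q_0)$ we have $T_*f_\xi=\delta\xi_j$, where $\delta=c_0h^s$.

Choose $m$ with $A\bar V\le J\le2^dA\bar V$, where $A$ is a large constant. Suppose that every $\xi$ has some $\phi_\xi\in\mathcal F_{B,k}$ with $\|T_*(\phi_\xi-f_\xi)\|^2\le|Q_0|\delta^2/64$. Average over $\xi$ and $y\in Q_0$, and apply Markov's inequality. This gives one $y$ such that, for at least half of all $\xi$,

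$$
\frac1J\sum_j\big|(T_*\phi_\xi)(h(j+y))-\delta\xi_j\big|^2\le\frac{\delta^2}{32}.
$$

Take a $\delta/4$-cover of $T_*\mathcal F_{B,k}$ at these $J$ points. Each such $\delta\xi$ is within root mean square distance $\delta/2$ of a center. The signs of that center then differ from $\xi$ in at most $J/4$ places.

A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements, so the cover has at least $e^{J/8}/2$ centers. Proposition 3.2 and (2) now give

$$
A\bar V\le J\le C(\bar V+W\log J)\le C\bar V(1+\log A).
$$

This is false for large $A$. Hence some $f_\xi$ has error at least $|Q_0|\delta^2/64\ge c\bar V^{-2s/d}$ against every member of $\mathcal F_{B,k}$. ∎

### C.3 Proof of part (iii)

Call a closed interval *empty* if it contains the first coordinate of no sample. Let $\mathcal I$ be a family of empty subintervals of $[0,1]$ of length $\ell$, with disjoint interiors. Let $u$ be the sum of the symmetric hat functions of height one on them.

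Put $b(t)=t$ for $k\le1$, and $b(t)=\int_0^t[y(1-y)]^{k-1}dy$ for $k\ge2$. Define

$$
\hat\phi(x)=c\,\ell^k\,b(u(x^{(1)})),
$$

where $x^{(1)}$ is the first coordinate of $x$.

The derivatives of $b$ of orders $1,\dots,k-1$ vanish at $0$ and $1$. Hence $\hat\phi\in W^{k,\infty}$, with norm at most one if $c$ is small. If $u$ is admissible, then $\hat\phi\in\mathcal F_{B,k}$ by the convention of Appendix A.

The function $\hat\phi$ vanishes near every sample, so it is an exact minimizer for $f=0$. Since $b^{(k)}\not\equiv0$,

$$
\mathcal R_{D,k}(\hat\phi)\ge\|T_*\hat\phi\|^2=\|\partial_1^k\hat\phi\|^2\ge c\,\ell\,|\mathcal I|.\tag{7}
$$

*Case 1: $W\log M\le4V$.* Let $\ell=1/(2M)$ and $J=\min\{M,\lfloor c_1V\rfloor\}$, where $c_1$ is a small constant. Let $\mathcal I$ consist of the empty intervals among

$$
I_j=[2j\ell,(2j+1)\ell],\qquad0\le j<J.
$$

Each $I_j$ is empty with probability at least $1/2$, so $\mathbb E\,\ell|\mathcal I|\ge J/(4M)$.

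We check that $u$ is admissible. Let $g$ equal $1$ on the empty $I_j$, and $0$ on the other $I_j$ and at $2J\ell$. Interpolate linearly in between. After rescaling $[0,2J\ell]$ to $[0,1]$, this function is $2J$-Lipschitz. By (N1) with $n=d=1$, some admissible $\psi$ satisfies $|\psi-g|\le CJ/V\le1/4$.

With $t'=\min\{t,2J\ell\}$, we then have

$$
u(t)=\min\Big\{\sigma\Big(1-\frac2\ell\operatorname{dist}\big(t'-\tfrac\ell2,\,2\ell\mathbb Z\big)\Big),\ \sigma\Big(2\psi(t')-\frac12\Big)\Big\}.
$$

Indeed, the first entry is the sum of the hats on all the $I_j$. The second is at least one on the empty $I_j$ and zero on the others. By (N3), $u$ is admissible. So (7) gives the lower bound $c\min\{1,V/M\}$, which suffices in this case.

*Case 2: $W\log M>4V$.* Then $M>N^{4L}\ge W^2$. Let $\ell=\log M/(8M)$, and take $\lfloor1/\ell\rfloor$ consecutive intervals of this length. Each is empty with probability $(1-\ell)^M\ge M^{-1/4}$. The number $Z$ of empty intervals therefore satisfies

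$$
\mathbb EZ\ge\frac{4M^{3/4}}{\log M}\ge2\sqrt M\ge2W.
$$

Since $(1-2\ell)^M\le(1-\ell)^{2M}$, the indicators of emptiness have nonpositive covariances. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $Z\ge W$ with probability at least $1/2$.

On this event, let $\mathcal I$ be the first $W$ empty intervals. Otherwise let $\mathcal I=\emptyset$. Then $u$ has at most $3W$ breakpoints and is admissible by (N2). Now (7) gives the lower bound $cW\log M/M$, which suffices in this case. ∎

## Appendix D. A Sampling Inequality

We adapt the scale to the local gaps in the sample, an idea taken from Krieg and Sonnleitner (2024). The use of matrix concentration for polynomial least squares follows Cohen et al. (2013). Constants in this appendix may depend on $r$.

**Lemma D.1.** Let $\mathcal P$, $\nu$ and $\mathcal J_r$ be as in Section 4, and let $E$ be the event that $\Omega$ is well sampled. Then $\mathbb P(E^c)\le Ce^{-cM}$, and the following hold.

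(a) On $E$, every pointwise defined $g\in L^2$ satisfies $\|g\|^2\le9\|g\|_M^2+9\mathcal J_r(g)$.

(b) For each fixed $g\in L^2$, $\ \mathbb E\,\mathcal J_r(g)\le C\omega_r(g,M^{-1/d})_2^2$.

(c) If $\ell_Q$ is the side of $Q$, then $\mathbb E\sum_{Q\in\mathcal P}\nu(Q)\ell_Q^{2r}\le CM^{-2r/d}$.

*Proof.* Fix a dyadic cube $Q$. Let $e(x)$ be the vector of an $L^2(Q)$-orthonormal basis of $\Pi_r$. By scaling, $|e(x)|^2\le C/|Q|$ on $Q$. The matrices

$$
Y_i=M^{-1}\mathbf 1_Q(x_i)\,e(x_i)e(x_i)^\top
$$

are independent and positive semidefinite, with norm at most $R=C/(M|Q|)$. Also $\sum_{i\ge2}\mathbb EY_i\succeq\frac12I$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_{i\ge2}Y_i\Big)<\frac14\Big\}\le\dim\Pi_r\cdot e^{-1/(16R)}.
$$

Adding $Y_1$ cannot decrease the smallest eigenvalue. Hence, conditionally on $x_1$, the cube $Q$ fails to be well sampled with probability at most $Ce^{-cM|Q|}$. Taking $Q=\Omega$ bounds $\mathbb P(E^c)$.

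A cell of $\mathcal P$ either has volume at most $1/M$ or has a child that is not well sampled. Thus $\mathbb P(Q\in\mathcal P\mid x_1)\le Ce^{-cM|Q|}$. By symmetry of the samples, every fixed $G\ge0$ satisfies

$$
\mathbb E\Big[\mathbf 1_{Q\in\mathcal P}\int_QG\,d\nu\Big]\le Ce^{-cM|Q|}\int_QG\,dx.\tag{8}
$$

Put $\lambda_j=M2^{-jd}$. Cells of side $2^{-j}$ occur only when $\lambda_j>2^{-d}$, and the sums below run over these $j$.

For (b), take $G=|g-p_Q|^2$ in (8), where $p_Q\in\Pi_r$ is the best $L^2(Q)$ approximation of $g$. By (5) and (4),

$$
\mathbb E\,\mathcal J_r(g)\le C\sum_je^{-c\lambda_j}\omega_r(g,2^{-j})_2^2
\le C\omega_r(g,M^{-1/d})_2^2\sum_je^{-c\lambda_j}(1+\lambda_j^{1/d})^{2r}.
$$

The last sum is at most a constant, because the $\lambda_j$ form a geometric sequence bounded below.

For (c), take $G=\ell_Q^{2r}$. The expectation is then at most $CM^{-2r/d}\sum_je^{-c\lambda_j}\lambda_j^{2r/d}\le CM^{-2r/d}$.

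For (a), note that on $E$ every cell is well sampled. Write $\|g\|_{M,Q}=\|g\mathbf 1_Q\|_M$. For $Q\in\mathcal P$ and $p\in\Pi_r$,

$$
\|g\|_{L^2(Q)}\le\|g-p\|_{L^2(Q)}+2\|p\|_{M,Q}\le\|g-p\|_{L^2(Q)}+2\|g-p\|_{M,Q}+2\|g\|_{M,Q}.
$$

Apply the Cauchy–Schwarz inequality, minimize over $p$, and sum over $Q$. ∎

**Lemma D.2.** Let $T\in\mathcal T_k\cup\{I\}$ have order $j$, and put $r=n-j$. There is a random variable $Z$, depending only on the inputs, with $\mathbb EZ\le C(\rho^{2r}+M^{-2r/d})$ and

$$
\|T(\phi-f)\|^2\le9\|T(\phi-f)\|_M^2+Z\qquad\text{for all }\phi\in\mathcal G_{B,k},\ f\in\mathcal B^n.
$$

*Proof.* Put $g=T(\phi-f)$. By the definition of $\mathcal G_{B,k}$ and (4), $\omega_r(g,\rho)_\infty\le C\rho^r$. Hence

$$
\omega_r(g,\ell)_\infty\le C(\rho+\ell)^r\qquad\text{for all }\ell>0.\tag{9}
$$

By (5), each cell $Q$ has a polynomial $p\in\Pi_r$ with $|g-p|\le C(\rho+\ell_Q)^r$ almost everywhere on $Q$. The bound holds everywhere on $Q$ by (3), because for small $t$ the point $x+\gamma(t)$ is interior to $Q$ and $g$ is continuous there. Therefore

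$$
\mathcal J_r(g)\le C\rho^{2r}+C\sum_{Q\in\mathcal P}\nu(Q)\ell_Q^{2r}.
$$

Also $\|g\|^2\le C$ always. By Lemma D.1(a) and (c), we may take

$$
Z=C\Big(\rho^{2r}+\sum_{Q\in\mathcal P}\nu(Q)\ell_Q^{2r}+\mathbf 1_{E^c}\Big).\qquad∎
$$

## Appendix E. Proofs of Theorem 3.4, Proposition 3.6 and Theorem 4.1

### E.1 Proof of Theorem 3.4

*Part (i).* Summing Lemma D.2 over $T$ gives

$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le9\,\mathbb E\,\mathcal R_{S,k}(\hat\phi)+C(\rho^{2s}+M^{-2s/d}).\tag{10}
$$

If $\tau=0$, then $\mathcal R_{S,k}(\hat\phi)\le\mathcal R_{S,k}(\phi_f)+\eta$, and Lemma A.1 completes the proof.

For $\tau>0$, condition on the inputs. Give arrays indexed by $(i,T)$ the inner product $\langle a,b\rangle=M^{-1}\sum_{i,T}a_{i,T}b_{i,T}$, with norm $|\cdot|$. Put $v(\phi)=(T(\phi-f)(x_i))_{i,T}$ and $\hat v=v(\hat\phi)$, so that $|\hat v|^2=\mathcal R_{S,k}(\hat\phi)$. Comparing the objectives at $\hat\phi$ and $\phi_f$ gives

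$$
|\hat v|^2\le|v(\phi_f)|^2+\eta+2\langle\varepsilon,\hat v\rangle-2\langle\varepsilon,v(\phi_f)\rangle.
$$

The last term has mean zero.

Let $\delta=M^{-1/2-s/d}$ and $H=\bar V+W\log M$. By Proposition 3.2, the arrays $v(\phi)$ have a $\delta$-cover $\{v_l\}$ of size at most $e^{CH}$. Let $G$ be the maximum of $|\langle\varepsilon,v_l\rangle|/|v_l|$ over the nonzero centers, or zero if there are none. The Gaussian maximal inequality gives $\mathbb EG^2\le C\tau^2H/M$. Moreover,

$$
2\langle\varepsilon,\hat v\rangle\le2G(|\hat v|+\delta)+2|\varepsilon|\delta
\le\tfrac12|\hat v|^2+3G^2+\frac{|\varepsilon|^2}{M}+(M+1)\delta^2.
$$

Absorbing $\frac12|\hat v|^2$ and taking expectations yields

$$
\mathbb E|\hat v|^2\le C\Big(\rho^{2s}+\eta+\frac{\tau^2H}{M}+M^{-2s/d}\Big).
$$

Substitute this into (10).

*Part (ii).* Use the family (6) with $2M\le J\le2^{d+1}M$ and independent uniform signs. Each cell $h(j+\Omega)$ contains no sample with probability at least $1/2$. In that event, $\xi_j$ remains uniform given the data. The conditional mean square error of $T_*\hat f$ is then at least $\delta^2=c_0^2h^{2s}$ on $h(j+Q_0)$.

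The average risk over $\xi$ is therefore at least $\frac12|Q_0|c_0^2h^{2s}\ge cM^{-2s/d}$. The second assertion follows by combining this with Theorem 3.1(ii). ∎

### E.2 Proof of Proposition 3.6

Put $e=\hat\phi-f$. Lemma A.1 gives $\|e\|_M^2\le Ct^{2n}$. Lemma D.2 with $T=I$ then gives $\mathbb E\|e\|^2\le Ct^{2n}$.

Let $|\alpha|=j\le k$, and partition $\Omega$ into dyadic cubes of side in $(t/2,t]$. As in (9) and (5), each cube $Q$ has $p\in\Pi_{n-j}$ with $|D^\alpha e-p|\le Ct^{n-j}$ on $Q$.

Let $\chi_Q$ be a fixed nonzero, nonnegative smooth bump, rescaled to have support in the interior of $Q$. Equivalence of norms on polynomials and integration by parts give

$$
\begin{aligned}
\|p\|_{L^2(Q)}^2\le C\int_Qp^2\chi_Q
&\le C\Big|\int_Qe\,D^\alpha(p\chi_Q)\Big|+C\|D^\alpha e-p\|_{L^2(Q)}\|p\|_{L^2(Q)}\\
&\le C\big(t^{-j}\|e\|_{L^2(Q)}+t^{n-j}|Q|^{1/2}\big)\|p\|_{L^2(Q)}.
\end{aligned}
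$$

Dividing, squaring and summing over $Q$ gives $\|D^\alpha e\|^2\le C(t^{-2j}\|e\|^2+t^{2(n-j)})$. Take expectations. ∎

### E.3 Proof of Theorem 4.1

Choose Borel representatives of the functions $Tf$. The choice affects the labels only on a null event.

Fix $\phi\in\mathcal F_{B,k}$. On $E$, Lemma D.1(a), the seminorm property and near-minimality give

$$
\begin{aligned}
\mathcal R_{D,k}(\hat\phi)&\le18\Big[\mathcal R_{S,k}(\hat\phi)+\sum_T\mathcal J_r(T\hat\phi)+\sum_T\mathcal J_r(Tf)\Big]\\
&\le18\Big[\mathcal R_{S,k}(\phi)+\sum_T\mathcal J_r(T\phi)+\sum_T\mathcal J_r(Tf)+\eta\Big].
\end{aligned}
$$

Both $\phi$ and $f$ are deterministic, so Lemma D.1(b) applies to the last line. Since $Tf\in H^s$ and $s\le r$, (4) gives

$$
\omega_r(Tf,M^{-1/d})_2\le CM^{-s/d},\qquad
\omega_r(T\phi,M^{-1/d})_2\le2^r\|T(\phi-f)\|+CM^{-s/d}.
$$

On $E^c$ the risk is at most $C$, and $\mathbb P(E^c)\le CM^{-2s/d}$. Hence

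$$
\mathbb E\,\mathcal R_{D,k}(\hat\phi)\le C\big[\mathcal R_{D,k}(\phi)+M^{-2s/d}+\eta\big].
$$

Taking the infimum over $\phi$ completes the proof. ∎
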